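# The Pharos Objective Controls the Committor Error: Exponential Convergence from Any Initial Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Pharos learns the committor by minimizing a squared residual along biased trajectory segments. Its existing guarantee gives a unique stationary point for nondegenerate noise and fully supported starting points, together with a $1/t$ decay of the loss. Here we prove uniqueness for both nondegenerate and underdamped Langevin dynamics, with one starting point per connected component. On bounded Lipschitz domains, and for controls of bounded energy, we show that the loss bounds the errors of the committor and of its gradient. Gradient flow therefore converges exponentially. For equilibrium starting points we obtain a dimension-free constant that is asymptotically optimal for short segments. Finally, we show that detaching the target can create spurious fixed points, and give a condition that excludes them.

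## 1 Introduction

The committor $q(z)$ is the probability that a system started at $z$ enters a product basin $B$ before a reactant basin $A$. It determines reactive currents and rates [3]. Pharos, introduced by He et al. [1] following Du et al. [2], learns it from short segments of modified dynamics. Its loss is

$$
\mathcal J(f)=\mathbb E[R(f)^2],\qquad R(f)=\int_0^{\tau\wedge T}\kappa_t\,\mathcal Lf(Z_t)\,dt. \tag{1}
$$

Here $\mathcal L$ is the physical generator, $\tau$ the time of basin entry, $T$ the maximal segment length and $\kappa_t$ the noise multiplier of the sampler.

Proposition S1 of [1] shows that $q$ is the only stationary point when the noise is nondegenerate and the initial law $\mu$ has full support. It also gives $\mathcal J(f_t)\le\|f_0-q\|^2/(4t)$ along gradient flow.

Three questions are left open there. Uniqueness is not proved for underdamped dynamics, which all the experiments use. The coercivity inequality $\mathcal J(f)\ge c\|f-q\|^2$ is noted to imply exponential convergence, but is not established. It is also undecided whether the detached update used in training has other fixed points.

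Here we address all three. The main difficulty is that positive and negative values of $\mathcal Lf$ can cancel in (1), and a segment that ends at time $T$ carries no known label. We overcome it by comparing, at two successive times, the expected residual conditional on imminent basin entry.

## 2 Results

The setting is given in Methods. Full statements and proofs are in the Supplementary Information.

### One starting point identifies the committor

For nondegenerate and for underdamped dynamics, $q$ is the only stationary point **if and only if** $\mu$ gives mass to every connected component of the region between the basins (Proposition S1). The sampling drift and noise multiplier may depend on the whole past, so heated thermostats are included.

### The loss bounds the error

Our main result, Proposition S2, concerns a bounded Lipschitz region of positions and a control of bounded energy. For every $\mu$ as above and every $T'<T$,

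$$
\|f-q\|_{L^2(\mu)}^2+\mathbb E\int_0^{\tau\wedge T'}\kappa_t\,|\sigma^\top\nabla(f-q)(Z_t)|^2\,dt\;\le\;C\,\mathbb E\big[R(f)^2;\,\tau\le T\big]\;\le\;C\,\mathcal J(f). \tag{2}
$$

No density is required of $\mu$. The bound remains valid if all segments that miss the basins are discarded. It makes gradient flow converge exponentially, even when the control changes during training.

For constant $\kappa$ the loss also controls the error everywhere, after an arbitrarily short stretch of physical dynamics:

$$
\sup_z\big|\mathbb E_zf(Z_{t\wedge\tau})-q(z)\big|^2\le C_t\,\mathcal J(f),\qquad t>0. \tag{3}
$$

### The commitment time sets the rate

Take $\kappa=1$ and let $\mu$ be the Gibbs measure conditioned on the region between the basins. For a control of energy at most $\mathcal E$, Proposition S3 gives

$$
\mathcal J(f)\ge e^{-\mathcal E}\Big(\frac{T}{\Lambda+2T}\Big)^2\|f-q\|_{L^2(\mu)}^2. \tag{4}
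$$

Here $\Lambda\le\sup_z\mathbb E_z\tau$ is the norm of the Green operator. Neither the dimension nor the residence time inside the basins appears. Without control, the best constant is at most $(T/\Lambda)^2$, so (4) is asymptotically exact as $T/\Lambda\to0$.

### Detaching the target can create spurious fixed points

For Brownian motion in an annulus we construct a sampler whose detached update has a whole line of fixed points. Another choice of its parameter makes the update diverge. In the other direction, suppose that the endpoint law is dominated by a multiple of $\mu$, in the setting of (2). Then uniqueness and exponential convergence hold once the segments that reach a basin receive enough weight (Proposition S4).

## 3 Discussion

The error bounds apply to any admissible function, including a trained network, however it was optimized. They also support two choices made in [1]: favoring segments that end in a basin, and discarding unfinished trajectories in the hydrogen cyanide study. Like the original guarantee, our results concern exact expectations in continuous time. Remark S1 lists the remaining limitations.

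## 4 Methods

**Reference dynamics.** Let $A,B\subset\mathbb R^d$ be disjoint closed sets and $\Omega=\mathbb R^d\setminus(A\cup B)$. The reference process solves $dZ=b(Z)\,dt+\sigma\,dW$, with $b$ smooth and $\sigma$ constant. Its generator is $\mathcal L=b\cdot\nabla+\frac12\sigma\sigma^\top:\nabla^2$, and its law from $z$ is $\mathbb P_z$. We assume that the exit time $\tau$ of $\Omega$ is finite $\mathbb P_z$-a.s. for every $z$. We treat two cases.

- **(E) Nondegenerate.** The matrix $\sigma$ is invertible. We write $X=Z$ and $O=\Omega$.
- **(U) Underdamped.** Here $Z=(X,V)$, $\Omega=O\times\mathbb R^{d/2}$, $dX=V\,dt$ and $dV=(F(X)-\gamma V)\,dt+\Sigma\,dW$, with $\Sigma$ invertible.

By Hörmander's theorem, $q(z)=\mathbb P_z(Z_\tau\in B)$ is smooth in $\Omega$ and satisfies $\mathcal Lq=0$. In case (U) we will use the identity

$$
V_t-V_s=\int_s^tF(X_r)\,dr-\gamma(X_t-X_s)+\Sigma(W_t-W_s). \tag{5}
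$$

**Samplers.** A sampler is a process $dZ=\widetilde b_t\,dt+\sqrt{\kappa_t}\,\sigma\,dW$ with $Z_0\sim\mu$, where $\mu$ is a probability on $\Omega$. Its coefficients are progressively measurable and satisfy $0<\kappa_-\le\kappa_t\le\kappa_+<\infty$. For each compact $K\subset\Omega$, the drift is bounded by a constant while $Z_t\in K$. In case (U) we keep $dX=V\,dt$. The symbols $\mathbb P$, $\mathbb E$ and $\|\cdot\|_2$ refer to the sampler, and $S=\tau\wedge T$.

A sampler has *energy at most $\mathcal E$* if

$$
\widetilde b_t=\kappa_tb(Z_t)+\sqrt{\kappa_t}\,\sigma u_t,\qquad \int_0^S|u_t|^2\,dt\le\mathcal E\quad\text{a.s.}
$$

In case (E) with $O$ bounded, every bounded drift qualifies for some $\mathcal E$. In case (U) the condition requires $\kappa=1$ and allows any bounded change of the forces.

**Candidates.** A candidate is a bounded function $f$ that is $C^2$ in $\Omega$, equals $\mathbf 1_B$ on $A\cup B$, and has the following properties.

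1. For every $z$, $f(Z_t)\to\mathbf 1_B(Z_\tau)$ as $t\uparrow\tau$, $\mathbb P_z$-a.s.
2. The integral in (1) converges absolutely a.s., and $\mathcal J(f)<\infty$.
3. $\sup_z\mathbb E_z\int_0^{\tau\wedge1}|\mathcal Lf(Z_t)|\,dt<\infty$.

Candidates form an affine space containing $q$. Property 3 is not needed for Proposition S1.

Property 3 holds whenever $O$ is bounded and $f$ has bounded first and second derivatives. In case (U), this is because (5) gives $|V_t-V_0|\le\Theta:=C+\sup_{r\le1}|\Sigma W_r|$ up to time $\tau\wedge1$, so that $\int_0^{\tau\wedge1}|V_t|\,dt\le\operatorname{diam}O+2\Theta$.

We stop processes at basin entry and extend functions on $\Omega$ by zero. We write $e=f-q$ and $P_t\phi(z)=\mathbb E_z[\phi(Z_t);t<\tau]$. Itô's formula on compact subsets of $\Omega$, followed by dominated convergence, gives

$$
P_te(z)-e(z)=\mathbb E_z\int_0^{t\wedge\tau}\mathcal Lf(Z_r)\,dr. \tag{6}
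$$

**Change of clock and measure.** Take a sampler of energy at most $\mathcal E$, and continue it after time $T$ with the reference dynamics. Let $Y_r$ be $Z$ read on the clock $r=\int_0^t\kappa$. Denote its filtration by $\mathcal G_r$ and its exit time by $\tau_Y$. Then

$$
dY=b(Y)\,dr+\sigma(dW'+u'\,dr),\qquad\int|u'|^2\,dr\le\mathcal E,
$$

for a Brownian motion $W'$. The horizon becomes a bounded stopping time $\rho=\int_0^T\kappa\ge\kappa_-T$. Put

$$
I_r=\int_0^{r\wedge\tau_Y}\mathcal Lf(Y_t)\,dt,\qquad N_r=e(Y_r)-I_r,\qquad\text{so that }R(f)=I_\rho.
$$

Let $D_r$ be the stochastic exponential of $-\int u'\cdot dW'$, and set $dQ=D_\infty\,d\mathbb P$. By Girsanov's theorem, $Y$ is the reference process under $Q$, strong Markov for $(\mathcal G_r)$. By (6), $N$ is a continuous $Q$-martingale.

For $a\ge1$ we have $\mathbb E[(D_\infty/D_r)^a\mid\mathcal G_r]\le e^{a(a-1)\mathcal E/2}$. Hölder's inequality then gives

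$$
\mathbb E_Q\,\xi\le e^{\theta\mathcal E/(2(1-\theta))}(\mathbb E\,\xi)^\theta\qquad(0\le\xi\le1,\ 0<\theta<1), \tag{7}
$$

$$
\big\|\mathbb E_Q[\xi\mid\mathcal G_r]\big\|_2\le e^{\mathcal E/2}\|\xi\|_2\qquad(r\text{ a stopping time}). \tag{8}
$$

---

# Supplementary Information

## S1 Guarantees for the Pharos objective

### S1.1 Previous guarantees

**(i) Pathwise losses.** Under reference sampling, (1) is the interior term of the diffusion loss of Nüsken and Richter [4]. Pigeon, Stoltz and Lelièvre [5] propose an Itô-based committor loss for overdamped dynamics. Du et al. [2] prove first-order optimality for the related Value Matching loss. The result closest to ours is Proposition S1 of [1]. From it we take the identity

$$
\partial_\epsilon\mathcal J\big(f+\epsilon(q-f)\big)\big|_{\epsilon=0}=-2\mathcal J(f), \tag{S1}
$$

which holds because $R$ is linear and $R(q)=0$.

**(ii) Semigroup and BSDE losses.** The semigroup loss [6] tests $P_Te=e$ only at the starting points, so a single starting point cannot identify $q$. A posteriori bounds for backward SDEs [7, 8] use a terminal value that is known on every path. That information is absent here.

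**(iii) Detached targets.** Shen et al. [9] characterize fixed points when the model appears outside the stop-gradient through a single evaluation. The Pharos residual also contains its gradient along the path. Off-policy divergence is classical for restricted function classes [10], whereas our example uses all candidates.

**(iv) Tools.** Lemma S1 is a form of the Stroock–Varadhan support theorem [11]. Lemma S2 uses coupling by change of measure [12, 13]. Stronger kernel comparisons are known for elliptic diffusions [14] and for Langevin dynamics in one space dimension [15]. The gradient estimate in Proposition S2 is the usual BSDE energy argument [16]. The averaging step in Proposition S3 adapts an idea of Weis [17]. We prove the forms we need and claim no novelty for these tools.

### S1.2 Uniqueness of the stationary point

An underdamped segment cannot stay arbitrarily close to a phase point with nonzero velocity for a fixed time. We therefore use paths that come to rest. Call a path $\zeta:[t_0,t_1]\to\Omega$ *admissible* if it is Lipschitz and, in case (U), has the form $(\xi,\dot\xi)$.

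**Lemma S1 (Tubes).** *For every admissible $\zeta$ and $\epsilon>0$ there is $\epsilon'>0$ such that, almost surely on $\{\tau>t_0,\ |Z_{t_0}-\zeta_{t_0}|<\epsilon'\}$,*

$$
\mathbb P\Big(\tau>t_1,\ \sup_{[t_0,t_1]}|Z-\zeta|<\epsilon\ \Big|\ \mathcal F_{t_0}\Big)>0.
$$

*Proof.* Decrease $\epsilon$ so that the closed tube lies in $\Omega$, and put $\epsilon'=\epsilon/(2+t_1-t_0)$. Let $\Delta=Z-\zeta$ in case (E) and $\Delta=V-\dot\xi$ in case (U). As long as $|\Delta|<\epsilon'$, the process stays in the tube and $\Delta$ has bounded drift.

Set $\varrho=\epsilon'^2-|\Delta|^2$. The noise in $\Delta$ is nondegenerate, so by Itô's formula the drift of $\varrho^2$ is at least $-C\varrho+c(\epsilon'^2-\varrho)$, with $c>0$. This is at least $-\lambda\varrho^2$ for a large constant $\lambda$.

Hence $e^{\lambda t}\varrho_t^2$, stopped when it vanishes, is a bounded submartingale with a positive initial value. With positive conditional probability it has not vanished by time $t_1$. ∎

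**Proposition S1 (First-order optimality).** *In cases (E) and (U), and for any sampler, $q$ is the only stationary point of $\mathcal J$ if and only if $\mu$ gives positive mass to every connected component of $\Omega$.*

*Proof.* If $\mu$ misses a component, adding to $q$ a smooth function compactly supported there leaves the loss at zero.

Conversely, suppose that $\mu$ charges every component. Let $f$ be stationary and put $g=\mathcal Lf$. By (S1), $\int_0^S\kappa_tg(Z_t)\,dt=0$ almost surely.

*Step 1: in case (U), for all $x\in O$ and all $v$,*

$$
\kappa_-|g(x,v)|\le\kappa_+|g(x,0)|. \tag{S2}
$$

For small $\delta$, consider two admissible paths on $[T-\delta,T]$ that start at $(x,0)$. The first stays there. The second accelerates uniformly to velocity $v$ in time $\delta^2$ and then keeps that velocity. Apply Lemma S1 to both, with $\epsilon=\delta$ and a common $\epsilon'$.

Some admissible path joins a point of $\operatorname{supp}\mu$ to $(x,0)$ in time $T-\delta$. By Lemma S1, the event $\{\tau>T-\delta,\ |Z_{T-\delta}-(x,0)|<\epsilon'\}$ has positive probability. On this event, both continuations have positive conditional probability.

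Each continuation must cancel the same $\mathcal F_{T-\delta}$-measurable number $\Gamma=\int_0^{T-\delta}\kappa_tg(Z_t)\,dt$. By continuity of $g$, the first gives $|\Gamma|\le\kappa_+\delta|g(x,0)|+o(\delta)$. The second gives $|\Gamma|\ge\kappa_-\delta|g(x,v)|-o(\delta)$. The error terms are deterministic, so letting $\delta\to0$ proves (S2).

*Step 2: $g=0$.* Fix $x\in O$. Put $z=x$ in case (E) and $z=(x,0)$ in case (U). For every small $\delta$, there is an admissible path from a fixed point of $\operatorname{supp}\mu$ that reaches $z$ at time $\delta$ and then rests. Its positions can be kept in a compact subset of $O$ independent of $\delta$: brake first, then follow a fixed polygon, stopping at its vertices.

By continuity and (S2), $g$ is bounded on the $\delta$-tubes around these paths, uniformly in $\delta$ and whatever the velocities. Each tube has positive probability, and on it

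$$
0=\Big|\int_0^T\kappa_tg(Z_t)\,dt\Big|\ge\kappa_-T|g(z)|-o(1).
$$

Thus $g(z)=0$. In case (U), (S2) extends this to all velocities.

It follows that $f(Z_{t\wedge\tau})$ is a bounded martingale under every $\mathbb P_z$. Its limit is $\mathbf 1_B(Z_\tau)$, so $f=q$. ∎

### S1.3 Error bounds and exponential convergence

In this subsection we assume:

**(H)** The set $O$ is bounded and Lipschitz, $\mu$ charges every component of $\Omega$, and the sampler has energy at most $\mathcal E$.

**Lemma S2 (Exit and smoothing).** *Assume (H) and let $0<s<s'$.*

*(a) $\inf_z\mathbb P_z(\tau\le s)>0$.*

*(b) $\|P_s\phi\|_\infty\le C\|\phi(Y_{s'})\|_2$ for every bounded Borel function $\phi$ on $\Omega$. The constant depends only on $b,\sigma,O,\mu,s,s',\mathcal E$.*

*Proof.* Modify $b$ in case (E), or $F$ in case (U), outside $\overline O$ so that it is bounded and Lipschitz.

(a) In case (E), survival until time $s$ bounds $|\sigma W_s|$ by a constant independent of $z$.

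In case (U), insert (5) into $X_s-2X_{s/2}+X_0$. The initial velocity cancels. Survival therefore bounds $\big|\Sigma\big(\int_{s/2}^sW\,dt-\int_0^{s/2}W\,dt\big)\big|$ by such a constant.

In both cases a nondegenerate Gaussian vector must lie in a fixed ball, and this has probability less than one.

(b) Let $\nu=1$ in case (E) and $\nu=3$ in case (U).

Since $O$ is Lipschitz, $\overline O$ has a finite open cover whose members intersect $O$ in sets star-shaped with respect to balls. A Lebesgue number of this cover yields $r_0>0$ and finitely many points $c_i$ with the following property. For each $x\in O$ there is $i=i(x)$ such that every line segment from $O\cap\overline B(x,r_0)$ to $\overline B(c_i,3r_0)$ lies in $O$.

Put $K_i=\overline B(c_i,r_0)$ in case (E), and $K_i=\overline B(c_i,r_0)\times\overline B(0,r_0)$ in case (U). Apply Lemma S1 to the reference process and a path that comes to rest at $c_i$. This gives $m_0>0$ with

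$$
\mu P_t(K_i)\ge m_0\qquad\text{for all }i\text{ and all }t\in[s'-s,s']. \tag{S3}
$$

Divide $[0,s]$ into $n$ slots of length $\delta=s/n\le1$. In case (E), call a slot *calm* if $X$ stays within $r_0$ of its position at the start of the slot. In case (U), call it calm if $|V|\le r_0/\delta$ throughout, which implies the same bound on $X$.

*Step 1: a surviving path is very likely to have a calm slot.* We claim that for large $n$, uniformly in $z$,

$$
\mathbb P_z(\tau>s,\ \text{no slot is calm})\le e^{-cn^{\nu+1}}. \tag{S4}
$$

In case (E), a slot that is not calm forces $\sigma W$ to oscillate by at least $r_0/2$ over it. These $n$ Brownian events are independent, and each has probability at most $e^{-c/\delta}$.

In case (U), group the slots into blocks of $m$, where $(m-1)r_0/2>\operatorname{diam}O$. At some time in the first slot of each block, the speed exceeds $r_0/\delta$. The velocity must then change by at least $r_0/(2\delta)$ within the block, since otherwise $X$ leaves $O$.

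The first two terms on the right of (5) are bounded. So for small $\delta$, the process $\Sigma W$ oscillates by at least $r_0/(4\delta)$ over the block. These $\lfloor n/m\rfloor$ Brownian events are independent, and each has probability at most $e^{-c/\delta^3}$. This proves (S4).

*Step 2: a calm slot can be restarted from $K_i$.* Let $y\in\Omega$ have position $x$, and let $y'\in K_{i(x)}$ have position $x'$. Denote their velocities by $v,v'$, with $v=v'=0$ in case (E). We claim that for $0\le\psi\le1$ and $0<\theta<1$,

$$
\mathbb E_y[\psi(Z_\delta);\ \tau>\delta,\ [0,\delta]\text{ calm}]\le e^{C_\theta\delta^{-\nu}}\big(P_\delta\psi(y')\big)^\theta. \tag{S5}
$$

We may assume $|v|\le r_0/\delta$. Let $Z$ be the unstopped reference process from $y$. Define

$$
h(t)=\lambda(t)\Big[x'-x+\frac{t\,(v'-v)}{1+2t/\delta}\Big],\qquad\lambda(t)=(1-t/\delta)^2(1+2t/\delta)\in[0,1].
$$

Set $X'=X+h$ and, in case (U), $V'=V+\dot h$. Then $Z'_0=y'$ and $Z'_\delta=Z_\delta$. Moreover,

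$$
X'_t=(1-\lambda(t))X_t+\lambda(t)\Big[x'+(X_t-x)+\frac{t\,(v'-v)}{1+2t/\delta}\Big].
$$

On the event in (S5), the last bracket lies in $\overline B(c_{i(x)},3r_0)$. Hence $Z'$ also survives.

The process $Z'$ solves the reference equation driven by $W+\int w\,dt$, where

$$
\sigma w=\dot h+b(X)-b(X')\ \text{ in (E)},\qquad\Sigma w=\ddot h+\gamma\dot h+F(X)-F(X')\ \text{ in (U)}.
$$

Since $|\dot h|\le C/\delta$ and $|\ddot h|\le C/\delta^2$, we have $\int_0^\delta|w|^2\le C\delta^{-\nu}$. Under the Girsanov measure that removes $w$, the process $Z'$ has law $\mathbb P_{y'}$. The density of the original measure with respect to it is a stochastic exponential with the same energy bound. The Hölder estimate (7) now gives (S5).

*Step 3: comparison of laws.* Let $E\subset\Omega$ be Borel and put $\alpha=\mu P_{s'}(E)$. By (S3) and the Markov property,

$$
\inf_{K_i}P_{s-j\delta}\mathbf 1_E\le\alpha/m_0\qquad\text{for all }i\text{ and }0\le j<n.
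$$

Apply (S5) on the slot $[j\delta,(j+1)\delta]$ with $\psi=P_{s-(j+1)\delta}\mathbf 1_E$. Summing over $j$ and adding (S4) gives, for all large $n$,

$$
\|P_s\mathbf 1_E\|_\infty\le e^{-cn^{\nu+1}}+e^{C_\theta n^\nu}\alpha^\theta.
$$

For small $\alpha>0$, choose $n=\lceil(c^{-1}\log(1/\alpha))^{1/(\nu+1)}\rceil$. The first term is then at most $\alpha$, and $n^\nu=o(\log(1/\alpha))$. If $\alpha=0$, let $n\to\infty$. Since $\theta<1$ was arbitrary, $\|P_s\mathbf 1_E\|_\infty\le C_\theta\alpha^\theta$ for every $\theta<1$.

Now $\alpha=Q(Y_{s'}\in E)$, so (7) gives

$$
\|P_s\mathbf 1_E\|_\infty\le C\,\mathbb P(Y_{s'}\in E)^{3/4}.
$$

If $\|\phi(Y_{s'})\|_2\le1$, Chebyshev's inequality yields

$$
P_s|\phi|=\int_0^\infty P_s\mathbf 1_{\{|\phi|>a\}}\,da\le1+C\int_1^\infty a^{-3/2}\,da.
$$

Scaling $\phi$ completes the proof. ∎

**Proposition S2 (Coercivity and exponential convergence).** *Assume (H), in case (E) or (U).*

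*(a) For every $T'\in[0,T)$, inequality (2) holds for all candidates. The constant depends only on $b,\sigma,O,\mu,\kappa_-,T,T',\mathcal E$.*

*(b) If $\kappa$ is constant, inequality (3) holds for every $t>0$.*

*(c) Take an inner product whose squared norm is bounded by a multiple of the left side of (2), for example that of $L^2(\mu)$. There is $c>0$ such that every gradient flow of $\mathcal J$ satisfies*

$$
\|f_t-q\|^2\le e^{-4ct}\|f_0-q\|^2,\qquad\mathcal J(f_t)\le e^{-4ct}\mathcal J(f_0).
$$

*In $L^2(\mu)$, the first bound persists if the sampler varies with training time, provided that $\mu,\kappa_-,\mathcal E$ stay fixed and the sampler is not differentiated.*

*Proof.* (a) Put $s=\kappa_-(T-T')/4$ and $p=\inf_z\mathbb P_z(\tau\le s)$, which is positive by Lemma S2(a). Define

$$
\varepsilon^2=\mathbb E[R(f)^2;\tau\le T],\qquad\Xi_r=\mathbb E_Q\big[|R(f)|\mathbf 1_{\{\tau_Y\le\rho\}}\mid\mathcal G_r\big].
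$$

By (8), $\|\Xi_r\|_2\le e^{\mathcal E/2}\varepsilon$ at every stopping time $r$.

*Step 1: condition on imminent entry.* For $z\in\Omega$ let

$$
a(z)=\mathbb E_z\Big[\int_0^\tau\mathcal Lf(Z_t)\,dt\ \Big|\ \tau\le s\Big],\qquad H_r=I_r+a(Y_r).
$$

The function $a$ is bounded, by property 3 of candidates. The strong Markov property gives

$$
H_r\;Q(\tau_Y\le r+s\mid\mathcal G_r)=\mathbb E_Q\big[I_{\tau_Y}\mathbf 1_{\{\tau_Y\le r+s\}}\mid\mathcal G_r\big].
$$

Suppose that $r+s\le\rho$ almost surely. On $\{\tau_Y\le r+s\}$ we then have $\tau_Y\le\rho$ and $I_{\tau_Y}=R(f)$. Therefore

$$
|H_r|\le\Xi_r/p. \tag{S6}
$$

*Step 2: compare two successive times.* Put $y=e+a$ and $k=y-P_sy$. By (6),

$$
\mathbb E_Q[H_{r+s}-H_r\mid\mathcal G_r]=(P_se-e+P_sa-a)(Y_r)=-k(Y_r).
$$

Apply (S6) at the times $r$ and $r+s$. Since $\Xi$ is a $Q$-martingale,

$$
|k(Y_r)|\le2\,\Xi_r/p\qquad\text{whenever }r+2s\le\rho\text{ a.s.} \tag{S7}
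$$

We may take $r=2s$. Lemma S2(b) then gives $\|P_sk\|_\infty\le C\varepsilon$.

The function $y$ is bounded, $P_sy=P_sk+P_sP_sy$, and $\|P_s1\|_\infty\le1-p$. Hence

$$
\|P_sy\|_\infty\le\|P_sk\|_\infty/p\le C\varepsilon. \tag{S8}
$$

*Step 3: recover the error.* We have

$$
N_r=y(Y_r)-H_r=k(Y_r)+P_sy(Y_r)-H_r.
$$

Let $\rho'=\int_0^{T'}\kappa$, so that $\rho'+4s\le\rho$. Combining (S6), (S7) and (S8) gives

$$
\|N_r\|_2\le C\varepsilon\qquad\text{for every stopping time }r\le\rho'. \tag{S9}
$$

At $r=0$ this says $\|e\|_{L^2(\mu)}\le C\varepsilon$.

*Step 4: recover the gradient.* Before $\tau_Y$, Itô's formula gives $dN=\zeta\cdot(dW'+u'\,dr)$ with $\zeta=\sigma^\top\nabla e(Y)$. Let $\Gamma_r=\exp(2\int_0^r|u'|^2)\in[1,e^{2\mathcal E}]$. The drift of $\Gamma N^2$ is

$$
\Gamma\big(2|u'|^2N^2+2N\,\zeta\cdot u'+|\zeta|^2\big)\ge\tfrac12|\zeta|^2.
$$

Let $r_j$ be the minimum of $\rho'$ and the exit time from the $j$th set of a relatively compact exhaustion of $\Omega$. By (S9),

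$$
\mathbb E\int_0^{r_j}|\zeta|^2\,dr\le2e^{2\mathcal E}\,\mathbb EN_{r_j}^2\le C\varepsilon^2.
$$

Let $j\to\infty$ and return to the original clock. This proves (2).

(b) Here $\rho=\kappa T$ is deterministic. The left side of (3) equals $\|P_te\|_\infty^2$, which is nonincreasing in $t$. So we may assume $t<\rho$.

With $r=\rho-t/2$, equation (6) gives

$$
P_{t/2}e(Y_r)=\mathbb E_Q[R(f)\mid\mathcal G_r]+N_r.
$$

By (8), and by (S9) with $T'=r/\kappa$, the right side has $L^2$ norm at most $C\sqrt{\mathcal J(f)}$. Apply Lemma S2(b) with $\phi=P_{t/2}e$, $s=t/2$ and $s'=r$.

(c) Part (a) gives $\mathcal J(f)\ge c\|e\|^2$, and we conclude as anticipated in [1]. By (S1), $\langle\nabla\mathcal J(f),e\rangle=2\mathcal J(f)$. Hence

$$
\tfrac{d}{dt}\|e_t\|^2=-4\mathcal J(f_t)\le-4c\|e_t\|^2.
$$

This uses only the current sampler, and in $L^2(\mu)$ the constant is uniform over the samplers allowed in the statement.

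Cauchy–Schwarz also gives $\|\nabla\mathcal J\|^2\ge4c\mathcal J$. For a fixed sampler, it follows that $\frac d{dt}\mathcal J(f_t)\le-4c\mathcal J(f_t)$. ∎

### S1.4 The optimal constant for short segments

We now drop the geometric assumptions on $O$. Let $\pi$ be a probability on $\Omega$ with $\pi P_t\le\pi$ for all $t$. Then $P_t$ is a contraction of $L^2(\pi)$. Let $\Lambda\in(0,\infty]$ be the norm of $G=\int_0^\infty P_t\,dt$ on this space.

For Langevin dynamics one can take $\pi$ to be the Gibbs measure conditioned on $\Omega$. By detailed balance, the adjoint of $P_t$ is then $P_t$ itself, conjugated by $v\mapsto-v$ in case (U). Both $G1$ and $G^*1$ are thus bounded by $\sup_z\mathbb E_z\tau$. Schur's test gives $\Lambda\le\sup_z\mathbb E_z\tau$.

**Proposition S3 (Explicit constant).** *Let $\kappa$ be constant and put $\rho=\kappa T$.*

*(a) If $\mu\ge m\pi$ with $m>0$, and the sampler has energy at most $\mathcal E$, then*

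$$
\mathcal J(f)\ge m\,e^{-\mathcal E}\Big(\frac{\rho}{\Lambda+2\rho}\Big)^2\|f-q\|^2_{L^2(\pi)}.
$$

*(b) If $\mu=\pi$ and $u=0$, the best constant $c_*$ in $\mathcal J(f)\ge c_*\|f-q\|^2_{L^2(\pi)}$ satisfies*

$$
\Big(\frac{\rho}{\Lambda+2\rho}\Big)^2\le c_*\le\Big(\frac\rho\Lambda\Big)^2.
$$

*In particular, $c_*>0$ if and only if $\Lambda<\infty$.*

*Proof.* All norms are those of $L^2(\pi)$.

(a) We may assume $\Lambda<\infty$. Let $\phi=|e-P_\rho e|$. By (6) and (8), $m\|\phi\|^2\le e^{\mathcal E}\mathcal J(f)$. Since $P_te\to0$ pointwise,

$$
|e|\le\phi+P_\rho\phi+y_0,\qquad\text{where }y_a=\sum_{j\ge2}P_{j\rho-a}\phi\quad(0\le a\le\rho).
$$

It remains to show that $\|y_0\|\le(\Lambda/\rho)\|\phi\|$.

Write $P_{j\rho-a}=P_{j\rho-a-a'}P_{a'}$ and average over $a'\in[0,\rho)$. As $j$ varies, the times $t=j\rho-a-a'$ fill disjoint subintervals of $[0,\infty)$. Hence

$$
y_a\le\frac1\rho\int_0^\infty P_t\,P_{(-a-t)\bmod\rho}\,\phi\;dt.
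$$

Put $\Phi=\big(\rho^{-1}\int_0^\rho(P_a\phi)^2\,da\big)^{1/2}$, so that $\|\Phi\|\le\|\phi\|$. Minkowski's inequality in $L^2(da/\rho)$ gives, pointwise,

$$
\Big(\frac1\rho\int_0^\rho y_a^2\,da\Big)^{1/2}\le\frac1\rho\,G\Phi.
$$

Finally, $y_0=P_ay_a$ for every $a$. Therefore $\|y_0\|^2\le\rho^{-1}\int_0^\rho\|y_a\|^2\,da\le(\Lambda/\rho)^2\|\phi\|^2$.

(b) The lower bound is (a). For the upper bound, let $0\le g\in C_c^\infty(\Omega)$. We first check that $q+Gg$ is a candidate.

The functions $P_t1$ are continuous by hypoellipticity and decrease to zero. So $P_{t_0}1\le\frac12$ on $\operatorname{supp}g$ for some $t_0$, and the strong Markov property gives $Gg\le2t_0\|g\|_\infty$. By hypoellipticity, $Gg$ is smooth with $\mathcal LGg=-g$. Its value along a path is $\mathbb E_z[\int_0^\tau g\mid\mathcal F_t]-\int_0^tg$, which tends to zero as $t\uparrow\tau$.

Cauchy–Schwarz now gives

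$$
c_*\|Gg\|^2\le\mathcal J(q+Gg)\le\rho\int_0^\rho\pi P_t(g^2)\,dt\le\rho^2\|g\|^2.
$$

Such $g$ are dense among the nonnegative functions in $L^2(\pi)$. Hence $c_*\|\int_0^MP_t\,dt\|^2\le\rho^2$ for every $M$. Letting $M\to\infty$ proves the claim. ∎

### S1.5 Detached target

Let $\bar f$ be a target candidate, and give weight $w\ge1$ to segments that reach a basin. The detached loss is

$$
\mathcal J_w(f,\bar f)=\mathbb E\Big[w^{\mathbf 1\{\tau\le T\}}\big(R(f)+\bar f(Z_S)-f(Z_S)\big)^2\Big].
$$

The detached objective of [1] is the case $w=1$. A *fixed point* is a candidate $f$ at which the derivative in the first argument vanishes when $\bar f=f$. Equivalently,

$$
\mathcal B_w(e,\eta):=\mathbb E\Big[w^{\mathbf 1\{\tau\le T\}}R(e)\big(R(\eta)-\eta(Z_S)\big)\Big]=0
$$

for every difference of candidates $\eta$.

**Proposition S4 (Fixed points of the detached update).**

*(a) Let the reference process be Brownian motion in $\Omega=\{z\in\mathbb R^2:1<|z|<e^\pi\}$, and let $T>0$. There is a sampler, with nondegenerate noise and fully supported $\mu$, for which $\mathcal J_1$ has a line of fixed points through $q$. For another such sampler and a suitable inner product, the detached flow with $\bar f=f$ diverges exponentially.*

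*(b) Assume (H) and $\mathbb P(Z_T\in\cdot\,,\ \tau>T)\le M\mu$. Let $C$ be the constant in (2), and suppose that*

$$
c_w:=e^{-\mathcal E}+(w-1)/C>M.
$$

*Then $q$ is the only fixed point. For every $\alpha>0$, every solution in $L^2(\mu)$ of*

$$
\dot f=-\nabla_f\mathcal J_w(f,\bar f),\qquad\dot{\bar f}=\alpha(f-\bar f)
$$

*converges exponentially to $(q,q)$.*

*Proof.* (a) Write $z=\exp(x+iy)$ with $0<x<\pi$ and $y\in\mathbb R/2\pi\mathbb Z$. In this part, $X,Y$ denote these two coordinates. Let $\varsigma=\pm1$ be an independent fair sign, and let

$$
dX=\tfrac12\cot X\,dt+dW^1,\qquad dY=\varsigma\omega\,dt+dW^2,\qquad\mu=\tfrac1{4\pi}\sin x\,dx\,dy.
$$

The process $X$ is the polar angle of Brownian motion on the two-sphere. It never reaches $0$ or $\pi$, and $\mu$ is stationary.

By Itô's formula, $Z=\exp(X+iY)$ is a sampler with $\kappa_t=|Z_t|^2$. Its drift $Z(\frac12\cot X+i\varsigma\omega)$ is locally bounded in $\Omega$. Also, $\kappa\mathcal L=\mathcal L_0:=\frac12(\partial_x^2+\partial_y^2)$.

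Define

$$
e_*(x,y)=2\Big(\frac{\cosh(x-\pi/2)}{\cosh(\pi/2)}-1\Big)\cos y.
$$

This function vanishes on $\partial\Omega$ and satisfies $\mathcal L_0e_*=\cos y$. Hence $R(e_*)=\int_0^T\cos Y_t\,dt$.

The angle $Y_s$ is uniform and independent of the increments of $Y$, which are symmetric. So for all $s,t$,

$$
\mathbb E[\cos Y_t\mid X_s,Y_s]=\chi(t-s)\cos Y_s,\qquad\chi(t)=e^{-|t|/2}\cos\omega t.
$$

It follows that

$$
\mathcal B_1(e_*,\eta)=2\int_0^T(T-t)\chi(t)\,dt\int\cos y\;\mathcal L_0\eta\,d\mu\;-\;\int_0^T\chi(t)\,dt\int\eta\cos y\,d\mu.
$$

Let $G_0$ be the Dirichlet Green operator of $-\mathcal L_0$, which is symmetric for $dx\,dy$. Letting $t\to\infty$ in (6) and changing time gives $\eta=-G_0\mathcal L_0\eta$. Here $G_0|\mathcal L_0\eta|$ is bounded, by property 3 and Lemma S2(a).

Since $G_0(\sin x\cos y)=\sin x\cos y$, Fubini's theorem gives $\int\eta\cos y\,d\mu=-\int\cos y\;\mathcal L_0\eta\,d\mu$. Therefore

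$$
\mathcal B_1(e_*,\eta)=\beta(\omega)\int\mathcal L_0e_*\,\mathcal L_0\eta\,d\mu,\qquad\beta(\omega)=\int_0^T\big(1+2(T-t)\big)e^{-t/2}\cos\omega t\,dt. \tag{S10}
$$

Two integrations by parts give $\beta(\omega)=e^{-T/2}\omega^{-1}\sin\omega T+O(\omega^{-2})$. So $\beta$ changes sign infinitely often.

If $\beta(\omega)=0$, then $q+\lambda e_*$ is a fixed point for every $\lambda\in\mathbb R$. Since $q=x/\pi$, these functions take values in $[0,1]$ when $|\lambda|$ is small.

If $\beta(\omega)<0$, use the inner product $\int\mathcal L_0e\,\mathcal L_0\eta\,d\mu$, on the directions for which it is finite. By (S10), the function $f_t=q+\exp(-2\beta(\omega)t)\,e_*$ solves the detached flow, and it diverges.

(b) Let $\|\xi\|_w^2=\mathbb E[w^{\mathbf 1\{\tau\le T\}}\xi^2]$, and write $\|\cdot\|$ for the norm of $L^2(\mu)$. Put $N=N_\rho=e(Z_S)-R(e)$.

Optional stopping gives $\mathbb E_Q[N\mid\mathcal G_0]=e(Z_0)$. On $\{\tau\le T\}$ we have $N=-R(f)$. By (8) and (2), and by the assumption on the endpoint law,

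$$
\|N\|_w^2\ge c_w\|e\|^2,\qquad\|e(Z_S)\|_w^2\le M\|e\|^2.
$$

Consequently,

$$
\mathcal B_w(e,e)=\langle N-e(Z_S),N\rangle_w\ge\big(1-\sqrt{M/c_w}\big)\|N\|_w^2.
$$

At a fixed point, $N$ and $e(Z_S)$ therefore both vanish. Thus $\mathcal J(f)=0$, and Proposition S1 gives $f=q$.

Along the flow, put $\bar e=\bar f-q$. Then

$$
\tfrac d{dt}\|e\|^2=-4\langle N-\bar e(Z_S),N\rangle_w\le-2c_w\|e\|^2+2M\|\bar e\|^2,\qquad\tfrac d{dt}\|\bar e\|^2\le\alpha\big(\|e\|^2-\|\bar e\|^2\big).
$$

Combining the two inequalities gives

$$
\frac d{dt}\Big(\|e\|^2+\frac{c_w+M}\alpha\|\bar e\|^2\Big)\le-(c_w-M)\big(\|e\|^2+\|\bar e\|^2\big).
$$

Gronwall's lemma completes the proof. ∎

**Remark S1 (Scope of Propositions S1–S4).**

(i) For underdamped samplers with $\kappa\ne1$ we prove uniqueness, but not coercivity. The loss is additive over mixtures of samplers. Coercivity therefore holds whenever a positive fraction of the sampling law satisfies the hypotheses of Proposition S2, or those of Proposition S3 with $\Lambda<\infty$.

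(ii) The constant in Proposition S2 is not explicit, and may be large in high dimension.

(iii) As in [1], the convergence statements concern flows in function space, whenever these exist. Network optimization, finite buffers and time discretization are not analyzed.

(iv) The drift in Proposition S4(a) grows like the inverse distance to the basins and keeps the sampler out of them. It is locally bounded in $\Omega$, which is all that the uniqueness proof in [1] uses. We do not have an example with bounded drift.

(v) Under (H), uncontrolled Langevin dynamics started from the conditioned Gibbs measure needs no reweighting. Detailed balance and Lemma S2(a) allow $M=\|P_T1\|_\infty<1$, so Proposition S4(b) applies with $w=1$.
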